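\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\IoU}{\mathit{IoU}}
\newcommand{\mIoU}{\mathit{mIoU}}

\title{A Short Proof of the Margin Calibration Bound\\ for Semantic Segmentation in Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation models are usually judged by their mean Intersection-over-Union (mIoU). Yu et al.\ bounded the mIoU over the data distribution from below by a margin-based training score, minus an error term that depends on the class sizes and the margin-offsets. In this paper, we give a short and complete proof of their bound. We write IoU as hits divided by hits plus errors, and count both image by image. Each count is then an average of independent variables, and one identity passes from the counts to their ratio. The proof needs no concentration inequality for dependent variables, and it does not assume that the training label frequencies equal the true ones. It also gives a smaller error term. The original statement leaves its complexity measure unspecified. We use the Rademacher complexity for interdependent data, and show by an example that the bound can fail if the complexity is computed as though all pixels were independent.
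\end{abstract}

\section{Introduction}

Semantic segmentation labels each pixel of an image, and its quality for a class is measured by the Jaccard index, or Intersection-over-Union (IoU). Two things complicate a generalization analysis of this score. It is a ratio rather than an average of losses, and the pixels of one image may depend on each other in any way.

Yu et al.\ \cite[Theorem 1]{yu} gave a generalization bound for the mean IoU, on which their margin calibration method is based. Their argument treats the foreground and background pixels of a class as two dependent samples. It handles these samples by inserting a concentration inequality for dependent variables into the proofs of two textbook theorems, a modification that is described but not written out. It handles the ratio by solving an auxiliary inequality for the error term and then eliminating the unknown population quantities from the solution. It also replaces the true label frequencies by the training frequencies, without bounding the difference.

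In this paper, we prove the bound by estimating a different pair of quantities. In place of false negatives and false positives, we use \emph{hits} (true positives) and \emph{errors} (false negatives and false positives together), counted per image. This has three advantages: (1) the label frequency is not a separate unknown, so it need not be approximated; (2) the images are independent, so the ordinary McDiarmid inequality suffices; (3) the gap in IoU, times the empirical denominator, is a convex combination of the two estimation errors, so there is no inequality to solve.

Section \ref{sec:related} reviews earlier work, Section \ref{sec:method} states and explains the result, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related work}\label{sec:related}

\subsection{Generalization bounds for IoU}

The bound first appeared in a preprint on medical images by Li et al.\ \cite{li}, with the same proof as in \cite{yu}. We know of no other proof. Both papers build on the multi-class margin bound in \cite[Theorem 9.2]{mohri} and on the class-dependent margins of Cao et al.\ \cite{cao}.

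IoU is a linear-fractional metric. Linearizing such a ratio by multiplying through by its denominator is a classical device \cite{dinkelbach}. Parambath et al.\ \cite{parambath} used it for F-measures, and Kot{\l}owski and Dembczy\'nski \cite{kd} used it to prove regret bounds for a family that includes the Jaccard index. Our identity \eqref{eq:identity} is an instance of this device.

\subsection{Rademacher complexity and dependent data}

Applying McDiarmid's inequality once, to a maximal deviation minus a data-dependent Rademacher term, is a known technique; see \cite{bbl02} and \cite[Section 3]{bbl05}. We use a conditional form of it. Our treatment of the maximum of several scores is that of \cite[Lemma 9.1]{mohri}. Usunier et al.\ \cite{usunier} defined a \emph{fractional} Rademacher complexity for interdependent data by splitting the sample into independent subsets, and we adopt this notion. That dependence reduces the effective number of pixels is also known; Young \cite{young} quantifies it for spatially mixing images. Our contribution is the choice of statistics with which these standard tools give the bound of \cite{yu}, constants included.

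\section{Method}\label{sec:method}

\subsection{Problem setup and notations}

A labelled image $z$ has $M$ pixels, each with a label in $\{1,\dots,K\}$, where $K\ge2$. The training images $z_1,\dots,z_n$ are i.i.d.\ from a distribution $\D$, and $N=nM$. Nothing is assumed about the dependence within an image. We index a training pixel by $i=(t,p)$, where $t$ is its image and $p$ its position. Let $Y$ be the set of all training pixels and $Y_k$ the set of those with label $y_i=k$. Put $N_k=|Y_k|$ and $P_k=N_k/N$.

Given an image, a model $\theta\in\Theta$ outputs a score $s_{ij}$ for each pixel $i$ and class $j$, and predicts a class of highest score. The margin and the $\rho$-margin loss are
\[
\lambda_{ik}=s_{ik}-\max_{j\ne k}s_{ij},\qquad
\phi_\rho(\lambda)=\min\bigl(1,\max(0,1-\lambda/\rho)\bigr).
\]
For fixed margin-offsets $\rho_{k0},\rho_{0k}>0$, let
\[
\ell_{k0}=\frac1N\sum_{i\in Y_k}\phi_{\rho_{k0}}(\lambda_{ik}),\qquad
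\ell_{0k}=\frac1N\sum_{i\in Y\setminus Y_k}\phi_{\rho_{0k}}(-\lambda_{ik}).
\]
For a fresh image from $\D$, let $\PP_k$, $\PP_{k0}$ and $\PP_{0k}$ be the expected fractions of pixels that have label $k$, that are false negatives for $k$, and that are false positives for $k$. We compare
\[
\IoU^{\D}_k=\frac{\PP_k-\PP_{k0}}{\PP_k+\PP_{0k}}
\qquad\text{with}\qquad
\overline{\IoU}_k=\frac{P_k-\ell_{k0}}{P_k+\ell_{0k}},
\]
where $0/0=1$. Their means over $k$ are $\mIoU^{\D}$ and $\overline{\mIoU}$. As usual, suprema over $\Theta$ are assumed measurable.

In \cite{yu}, the complexity measure $C(\Theta)$ is the constant in a square-root decay of the Rademacher complexity over the foreground or background pixels. We make this precise as follows. For a pixel set $B$ and real numbers $u_i(\theta)$, write
\[
R_B(u)=\E_\xi\sup_{\theta\in\Theta}\sum_{i\in B}\xi_i\,u_i(\theta)\ \ge 0,
\]
where the $\xi_i$ are independent uniform signs, independent of the data. For $A\in\{Y_k,Y\setminus Y_k\}$, let $A_p$ consist of the pixels of $A$ at position $p$. These lie in distinct images. The fractional Rademacher complexity of $\Theta$ over $A$ is $\mathfrak R_A(\Theta)$ below, and $C(\Theta)\ge0$ is any constant such that, almost surely, for all $k$ and each nonempty such $A$,
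\begin{equation}\label{eq:C}
\mathfrak R_A(\Theta):=\frac1{|A|}\max_{j}\sum_{p=1}^M\E\bigl[R_{A_p}(s_{\cdot j})\bigm| Y_k\bigr]\le\frac{C(\Theta)}{\sqrt{|A|}}.
\end{equation}
For $M=1$, this is the ordinary expected Rademacher complexity of the scores under the foreground or background distribution.\footnote{The text of \cite{yu} writes the decay as $\sqrt{C(\Theta)/N_k}$, while its calculation substitutes $C(\Theta)/\sqrt{N_k}$. We follow the calculation. When $C(\Theta)\ge1$, the first bound implies the second.}

\subsection{Method overview}

Fix a class. Its IoU over $\D$ is $J=\alpha/(\alpha+\beta)$, where $\alpha$ is the rate of hits and $\beta$ the rate of errors. The training score has the same form $\bar a/(\bar a+\bar b)$, where $\bar a$ and $\bar b$ are margin versions of these rates, averaged over the $n$ images. Since $(1-J)\alpha=J\beta$,
\begin{equation}\label{eq:identity}
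(\bar a+\bar b)\Bigl(\frac{\bar a}{\bar a+\bar b}-J\Bigr)=(1-J)(\bar a-\alpha)+J(\beta-\bar b).
\end{equation}
It is therefore enough to show that the training set neither overstates the hits nor understates the errors by much. Both are statements about an i.i.d.\ average of $[0,1]$-valued functions, and the same argument proves both.

\subsection{Theoretical result}

The outer inequality in \eqref{eq:main} below is Theorem 1 of \cite{yu}.

\begin{theorem}\label{thm:main}
Let $0<\eta<1$, $\mu_k=\rho_{k0}/\rho_{0k}$ and $\rho_{\max}=\max_k\max(\rho_{k0},\rho_{0k})$. Put
\[
\F=C(\Theta)+\sigma,\qquad \sigma=\frac{\rho_{\max}}{4K}\sqrt{2M\log\frac{2K}{\eta}}.
\]
With probability at least $1-\eta$, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{eq:main}
\mIoU^{\D}\ \ge\ \overline{\mIoU}-\epsilon'\ \ge\ \overline{\mIoU}-\epsilon,
\end{equation}
where
\[
\epsilon'=\frac1K\sum_{k=1}^K\frac{\sqrt{N-N_k}+\frac{\sqrt{N_k}}{\mu_k}}{\frac{N_k}{4K\F}\rho_{0k}},
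\qquad
\epsilon=\frac1K\sum_{k=1}^K\frac{\sqrt{N-N_k}+\frac{\sqrt{N_k}}{\mu_k}}{\frac{N_k}{4K\F}\rho_{0k}-\sqrt{N-N_k}},
\]
and a summand whose denominator is not positive is read as $+\infty$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\medskip\noindent\textbf{Remark.} The convention on denominators is implicit in \cite{yu}. Without it, negative denominators in all classes would give $\epsilon<-1$, and the bound would assert $\mIoU^{\D}>1$. The smaller term $\epsilon'$ is finite whenever every class occurs in the training set. Also, for a single model fixed in advance, \eqref{eq:main} holds with any nonnegative value of $C(\Theta)$, because the class $\{\theta\}$ has $\mathfrak R_A=0$.

\subsection{Analysis of the complexity measure}

This subsection explains the choice \eqref{eq:C} and is not used in the proof. Suppose that the scores obey an ordinary pixel-wise Rademacher bound,
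\begin{equation}\label{eq:c}
R_B(s_{\cdot j})\le c\sqrt{|B|}\quad\text{for every class $j$ and every set $B$ of training pixels.}
\end{equation}
Since $\sum_p\sqrt{|A_p|}\le\sqrt{M|A|}$, Theorem \ref{thm:main} applies with $C(\Theta)=c\sqrt M$. One might hope to take $C(\Theta)=c$, so that the dependence between pixels enters only through $\sigma$. That version of the theorem is false, even when the label frequencies are exact.

\begin{proposition}\label{prop:example}
Let $K=2$, $n=10^4$ and $\eta=1/2$, let all margin-offsets be $1$, and let $M$ be even. There are a distribution $\D$ and a finite class $\Theta$ such that every training set has the following properties. First, $P_k=\PP_k$ for both classes, and \eqref{eq:c} holds with $c=100$. Second, if $C(\Theta)$ is replaced by any number in $[0,\sqrt M]$, then some $\theta\in\Theta$ has $\mIoU^{\D}<\overline{\mIoU}-\epsilon$.
\end{proposition}

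The proof is in Appendix \ref{app:example}. Thus $C(\Theta)=c$ already fails for $100\times100$ images, and in general the value $c\sqrt M$ can be improved by at most an absolute constant factor.

\subsection{Discussions}

The proof uses three standard facts: symmetrization, contraction, and McDiarmid's inequality for independent variables. All three are already ingredients of the textbook proofs \cite[Theorems 3.3 and 9.2]{mohri} that \cite{yu} modifies. We invoke no margin bound and no result of \cite{yu}.

The reduction \eqref{eq:identity} does not depend on how $C(\Theta)$ is defined. Under the assumption $P_k=\PP_k$ of \cite{yu}, its two deviation bounds $\PP_{k0}-\ell_{k0}\le\epsilon_{k0}$ and $\PP_{0k}-\ell_{0k}\le\epsilon_{0k}$ imply our condition \eqref{eq:goal}, in which $d=\epsilon_{k0}+\epsilon_{0k}$. So Step 1 of our proof gives \eqref{eq:main} for any other complexity measure for which those two bounds are valid.

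As in the original theorem, the margin-offsets are fixed before the training set is drawn. Offsets computed from the training labels themselves would call for a further union bound over their possible values.

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the generalization bound behind margin calibration. Counting hits and errors per image reduces it to one identity and one deviation estimate for independent samples. The proof removes the approximation of the label frequencies, and it removes the subtracted term from the denominators of the error bound.

\begin{thebibliography}{99}

\bibitem{bbl02} P.~L. Bartlett, S.~Boucheron and G.~Lugosi. Model selection and error estimation. \emph{Machine Learning}, 48:85--113, 2002.

\bibitem{bbl05} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

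\bibitem{cao} K.~Cao, C.~Wei, A.~Gaidon, N.~Arechiga and T.~Ma. Learning imbalanced datasets with label-distribution-aware margin loss. In \emph{NeurIPS}, 2019.

\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.

\bibitem{kd} W.~Kot{\l}owski and K.~Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. arXiv:1504.07272, 2015.

\bibitem{li} Z.~Li, L.~Yu and J.~Zhang. Distribution-aware margin calibration for medical image segmentation. arXiv:2011.01462, 2020.

\bibitem{mohri} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{parambath} S.~Puthiya Parambath, N.~Usunier and Y.~Grandvalet. Optimizing F-measures by cost-sensitive classification. In \emph{NIPS}, 2014.

\bibitem{usunier} N.~Usunier, M.-R. Amini and P.~Gallinari. Generalization error bounds for classifiers trained with interdependent data. In \emph{NIPS}, 2005.

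\bibitem{young} R.~Young. How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. arXiv:2610.08227, 2026.

\bibitem{yu} L.~Yu, Z.~Li, M.~Xu, Y.~Gao, J.~Luo and J.~Zhang. Distribution-aware margin calibration for semantic segmentation in images. arXiv:2112.11554, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following facts from \cite{mohri} (the proof of Theorem 3.3, Theorem D.8 and Lemma 5.7, respectively).
\begin{itemize}
\item \emph{Symmetrization.} For $[0,1]$-valued functions $g_\theta$ and i.i.d.\ $z_t$, we have $\E\sup_\theta\sum_t(\E g_\theta-g_\theta(z_t))\le2\,\E\sup_\theta\sum_t\xi_tg_\theta(z_t)$.
\item \emph{McDiarmid's inequality.} If a function $f$ of $n$ independent variables changes by at most $L$ when one variable is changed, then $f\le\E f+L\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
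\item \emph{Contraction.} If $\psi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $R_B(\psi(u))\le L\,R_B(u)$.
\end{itemize}

Clearly $\epsilon'\le\epsilon$. Fix a class $k$ and put
\[
W=\frac{\sqrt{N_k}}{\rho_{k0}}+\frac{\sqrt{N-N_k}}{\rho_{0k}}\ \ge\ \frac{\sqrt N}{\rho_{\max}},\qquad d=\frac{4K\F W}{N}.
\]
The $k$-th summand of $\epsilon'$ is $d/P_k$. By a union bound over $k$, it suffices to show that, with probability at least $1-\eta/K$, every $\theta$ satisfies $\overline{\IoU}_k-\IoU^{\D}_k\le d/P_k$. This inequality is trivial when $P_k=0$.

\paragraph{Step 1: hits and errors.}
Give pixel $i$ the loss $l_i=\phi_{\rho_{k0}}(\lambda_{ik})$ if $y_i=k$, and $l_i=\phi_{\rho_{0k}}(-\lambda_{ik})$ otherwise. For a labelled image $z$, define two numbers in $[0,1]$ by summing over its pixels:
\[
a_\theta(z)=\frac1M\sum_{i:\,y_i=k}(1-l_i),\qquad b_\theta(z)=\frac1M\sum_i l_i.
\]
Their training averages are $\bar a_\theta=P_k-\ell_{k0}$ and $\bar b_\theta=\ell_{k0}+\ell_{0k}$. Hence $\overline{\IoU}_k=\bar a_\theta/(\bar a_\theta+\bar b_\theta)$ and $\bar a_\theta+\bar b_\theta\ge P_k$. Likewise $\IoU^{\D}_k=\alpha/(\alpha+\beta)$, with $\alpha=\PP_k-\PP_{k0}$ and $\beta=\PP_{k0}+\PP_{0k}$. Every false negative and false positive has $l_i=1$, so $\alpha\ge\E a_\theta$ and $\beta\le\E b_\theta$. By \eqref{eq:identity}, the required inequality follows from
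\begin{equation}\label{eq:goal}
\E g_\theta-\bar g_\theta\le d\quad\text{for all }\theta\in\Theta,
\end{equation}
for the two families $g=1-a$ and $g=b$. We show that for each family, \eqref{eq:goal} fails with probability at most $\delta=\eta/(2K)$.

\paragraph{Step 2: concentration over images.}
Let
\[
\Phi=n\sup_\theta(\E g_\theta-\bar g_\theta),\qquad
r=\E\Bigl[\sup_\theta\sum_{t=1}^n\xi_tg_\theta(z_t)\Bigm|Y_k\Bigr].
\]
Both are functions of $z_1,\dots,z_n$, and $\E(\Phi-2r)\le0$ by symmetrization. Changing $z_t$ changes $\Phi$ by at most $1$, and it changes $r$ by at most $1/2$. Indeed, with $h_\theta=\sum_{t'\ne t}\xi_{t'}g_\theta(z_{t'})$, the average over $\xi_t$ satisfies
\[
\sup_\theta h_\theta\le\tfrac12\sup_\theta\bigl(h_\theta+g_\theta(z_t)\bigr)+\tfrac12\sup_\theta\bigl(h_\theta-g_\theta(z_t)\bigr)\le\sup_\theta h_\theta+\tfrac12,
\]
and $\E[\sup_\theta h_\theta\mid Y_k]$ does not depend on $z_t$, because the images are independent. McDiarmid's inequality with $L=2$ gives, with probability at least $1-\delta$,
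\begin{equation}\label{eq:conc}
\Phi\le2r+\sqrt{2n\log(2K/\eta)}.
\end{equation}

\paragraph{Step 3: from losses to scores.}
The functional $R_B$ is subadditive, and $R_B(-u)=R_B(u)$. Contraction and the formula $\max(u,v)=\frac12(u+v+|u-v|)$ give $R_B(\max(u,v))\le R_B(u)+R_B(v)$. Therefore $R_B(\lambda_{\cdot k})\le\sum_jR_B(s_{\cdot j})$.

For both families, $Mg_\theta(z_t)$ is a sum over the pixels of $z_t$ in which pixel $i$ contributes either $l_i$ or the constant $1$. Constants contribute nothing to $r$. Split the supremum in $r$ over the $2M$ sets $A_p$, where $A\in\{Y_k,Y\setminus Y_k\}$. Each set has at most one pixel per image, so the signs within it are independent. Write $\rho_A$ for the offset used on $A$. As $\phi_\rho$ is $1/\rho$-Lipschitz, contraction and \eqref{eq:C} give
\[
Mr\le\sum_{A,p}\E\bigl[R_{A_p}(l)\bigm|Y_k\bigr]
\le\sum_A\frac1{\rho_A}\sum_{j,p}\E\bigl[R_{A_p}(s_{\cdot j})\bigm|Y_k\bigr]
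\le K\,C(\Theta)\,W.
\]
Dividing \eqref{eq:conc} by $n=N/M$, we obtain
\[
\sup_\theta(\E g_\theta-\bar g_\theta)\le\frac{2K\,C(\Theta)\,W}{N}+\frac{4K\sigma}{N}\cdot\frac{\sqrt N}{\rho_{\max}}\le\frac{4K\F W}{N}=d.
\]
This is \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

Let $\D$ be uniform on $2n$ distinct images that share one mask, with $M/2$ pixels in each class. Then $P_k=\PP_k=1/2$. The class $\Theta$ has one model $\theta_S$ for each subset $S$ of these images. On images in $S$, it gives score $1/2$ to the true label of each pixel and $-1/2$ to the other label. On the remaining images it reverses these scores.

For a set $B$ of training pixels, let $B^v$ be the part lying in copies of the $v$-th image. The signs of the scores can be chosen separately for each $v$, so the Cauchy--Schwarz inequality gives
\[
R_B(s_{\cdot j})=\frac12\sum_{v=1}^{2n}\E_\xi\Bigl|\sum_{i\in B^v}\xi_i\Bigr|
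\le\frac12\sum_{v=1}^{2n}\sqrt{|B^v|}\le\frac12\sqrt{2n|B|}\le100\sqrt{|B|}.
\]

Now let $S$ be the set of images that occur in the training set, and let $q=|S|/(2n)\le1/2$. The model $\theta_S$ has $\overline{\mIoU}=1$ and $\mIoU^{\D}=q/(2-q)\le1/3$. On the other hand, $\sigma=\frac18\sqrt{2M\log8}<\sqrt M$. Replacing $C(\Theta)$ by a number in $[0,\sqrt M]$ thus gives $\F<2\sqrt M$. Since $N=10^4M$, we have $\sqrt{N/2}/(8\F)>4$, and so
\[
0<\epsilon=\frac{2}{\sqrt{N/2}/(8\F)-1}<\frac23.
\]
Hence $\mIoU^{\D}\le1/3<\overline{\mIoU}-\epsilon$. \qed

\end{document}
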